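# Teaching Deep ReLU Networks and Other Closed or Countable Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

We study how many labeled examples a teacher needs to specify a concept exactly when an adversary may add further correctly labeled examples. For finite classes of VC-dimension $d$, the worst-case answer is now known to be of order $d^2$. We show that classes defined by short real-number programs admit nearly linear bounds. Let a class over $\mathbb R^n$ be semialgebraic, with $p$ real parameters and complexity $\tau$ (roughly, the length of a program that evaluates it). If its concepts are closed sets, then $2p+O(d\log\tau)$ examples suffice. If the class is countable, then $O(d\log\tau)$ suffice. In particular, every ReLU network with $W$ real weights and depth $\ell$ can be taught exactly with $O(W\ell\log^2W)$ examples. For $W\ge4\ell$ and $\ell$ above a constant, some architectures require $\Omega(W\ell\log(W/\ell))$. Throughout, the teacher may choose any instances in $\mathbb R^n$, and we do not bound running time.

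## 1. INTRODUCTION

Goldman and Mathias [9] proposed a model of teaching in which the teacher and learner may plan together. To keep them from colluding, an adversary enlarges the teaching set with correctly labeled examples before the learner sees it. One of their motivating applications was the training of a neural network from a few well-chosen examples. Their general results do not reach this application. Those results rest on a finite class, a query or mistake-bounded algorithm, or a special compression scheme, and they supply none of these for networks with real weights.

A single neuron shows the difficulty. Consider the half-lines $[a,\infty)$ with $a$ real. No finite sample is consistent with exactly one of them, and every on-line learner can be forced to make arbitrarily many mistakes. Yet the positive example $a$ teaches $[a,\infty)$ to a learner that prefers smaller sets. For a deep network, it is far from clear what the learner should prefer. The decision region may have exponentially many faces, of all dimensions, and they appear and disappear as the weights move.

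It is also unclear how many examples one should hope for. It was an open problem for a decade whether every finite class of VC-dimension $d$ can be taught with $O(d)$ examples [13, 16]. The answer is no: the $O(d^2)$ bound of Hu, Wu, Li, and Wang [12] is tight [19–21]. For networks, $d$ can be as large as the number of weights times the depth, so squaring it is a serious loss.

We show that this loss is avoided by networks, and by a much wider range of classes. Suppose that the label of $x\in\mathbb R^n$ is computed from $x$ and $p$ real parameters by arithmetic operations and comparisons. Let $\tau$ bound $p$, $n$, and the number of operations. We prove the following.

- If every concept is a closed set, then $2p+O(d\log\tau)$ examples suffice (Theorem 1).
- If the class is countable, then $O(d\log\tau)$ examples suffice (Theorem 2). This covers rational parameters of unlimited precision.

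Neither bound depends on the number of concepts, on a margin, or on the size or precision of the parameters. For ReLU networks with $W$ weights and depth $\ell$ we obtain $O(W\ell\log^2W)$ examples. The worst case is $\Omega(W\ell\log(W/\ell))$ when $W\ge4\ell$ and $\ell$ exceeds a constant (Theorem 9). So for such $\ell$ up to $W^{0.99}$, the cost of exact teaching is determined to within one logarithmic factor. Some hypothesis such as closedness or countability is needed: a network with one hidden threshold unit and real weights cannot be taught with finite sets at all (Theorem 10).

Both upper bounds come from one observation. A point at which the target changes its label satisfies a polynomial equation in the parameters. Either this equation is new, in which case it lowers the dimension of the set of candidate parameters, or the change occurs at a place the learner already knows about. When no new equation remains, the candidates form a finite class whose size is only singly exponential in a polynomial in $\tau$. For closed classes, the teacher conveys each equation with two examples, in a way the adversary cannot disturb. For countable classes, $O(d)$ examples convey a constant fraction of the remaining equations at once.

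## 2. PREVIOUS WORK

Goldman and Kearns [8] required a teaching set to eliminate every concept but the target. The model of Goldman and Mathias [9] relaxes this requirement. It includes the recursive teaching of Zilles, Lange, Holte, and Zinkevich [18] and the preference-based teaching of Gao, Ries, Simon, and Zilles [6]. Kirkpatrick, Simon, and Zilles [13] identified its optimal cost, the no-clash teaching dimension. Our upper bounds use preference-based teachers, and our lower bounds hold for every valid pair.

Over real domains, Gao *et al.* [6] treated particular classes, including halfspaces, boxes, and convex polygons. Kumar, Zhang, Singla, and Chen [14] studied kernel perceptrons, with a learner that minimizes a fixed loss. We know of no published bound in the Goldman–Mathias model for multilayer networks with real weights.

The closest general result concerns finite classes. Their recursive teaching dimension is at most the VC-dimension times a factor logarithmic in the Littlestone dimension [21, Theorem 58]; see also [22]. For a network with $W$ weights of $b$ bits each, this gives $O(d\log(Wb))$ examples. That bound grows without limit with the precision, and it says nothing about rational or real weights, where the Littlestone dimension is infinite. We use its consequence for classes of known size as Lemma 3. Our contribution is the reduction to a class small enough for that lemma to be effective.

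We borrow several other ideas. The classes we study are those whose VC-dimension was bounded by Goldberg and Jerrum [7]. Following a family of varieties through repeated intersections by Bézout's inequality is the method of Heintz [11]. Defeating the adversary by always presenting the least witness in an agreed order comes from the proof of Theorem 2 of [9].

## 3. THE MODEL

A *concept* is a subset of $\mathbb R^n$, which we identify with its indicator function. A *sample* is a finite set of labeled instances. For a class $H$ and a sample $S$, let $H[S]$ be the set of members of $H$ consistent with $S$. Logarithms are to base 2.

A *teacher* $T$ for a class $\mathscr C$ assigns to each $f\in\mathscr C$ a sample $T(f)$ labeled by $f$. A *learner* $L$ maps samples to concepts in $\mathscr C$. They form a *valid pair* if $L(S)=f$ for every $f\in\mathscr C$ and every sample $S\supseteq T(f)$ labeled by $f$. As in [6, 13], $T$ and $L$ are arbitrary maps, and only the number of examples is counted.

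We say that $\mathscr C$ is *teachable by preference with $k$ examples* if there are a linear order on $\mathscr C$ and a teacher $T$ such that, for every $f$, we have $|T(f)|\le k$ and $f$ is preferred to every other member of $\mathscr C[T(f)]$. Let the learner return the most preferred consistent concept whenever there is one. Added examples can only remove competitors of $f$, so this gives a valid pair.

For a finite class $H$ we use the following criterion from recursive teaching [6, 18].

> **(R)** Suppose that for every nonempty $V\subseteq H$ there is a sample $S$ with $|S|\le k$ and $|V[S]|=1$. Then $H$ is teachable by preference with $k$ examples.

Indeed, one removes the concepts one at a time, each with its sample, and prefers those removed later.

Let $p,n,s,D$ be positive integers. Let $P_1,\dots,P_s$ be real polynomials of degree at most $D$ in $(\theta,x)\in\mathbb R^p\times\mathbb R^n$, and let $\Phi:\{-,0,+\}^s\to\{0,1\}$ be arbitrary. Put
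$$f_\theta(x)=\Phi\big(\operatorname{sign}P_1(\theta,x),\dots,\operatorname{sign}P_s(\theta,x)\big).$$
Any nonempty $\mathscr C\subseteq\{f_\theta:\theta\in\mathbb R^p\}$ is called a *semialgebraic class* with $p$ parameters and *complexity*
$$\tau=p+n+\log(sD).$$
For example, suppose that a program computes $f_\theta(x)$ with at most $t$ additions, subtractions, multiplications, and comparisons. Over all its branches it tests at most $3^t$ polynomials, each of degree at most $2^t$. Hence $\tau=O(p+n+t)$.

We use four standard facts.

**(F1) Nets** [10]. For each $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. Let $H$ have VC-dimension at most $d$, where $d\ge1$. Let $f\in H$, and let $x_1,\dots,x_m$ be instances, with $m\ge1$ and repetitions allowed. Then there is a sample $S$ of at most $c_\varepsilon d$ examples, labeled by $f$, such that every $g\in H[S]$ has $g(x_i)\ne f(x_i)$ for fewer than $\varepsilon m$ indices $i$.

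**(F2) Sign conditions** [2]. Partition $\mathbb R^k$ by the signs of at most $K$ polynomials of degree at most $D$, where $K,D\ge1$. The parts have at most $(10KD)^k$ connected components in all.

**(F3) Bézout's inequality** [11]. Let $Y\subseteq\mathbb C^p$ be an irreducible variety, and let $P$ be a polynomial of degree at most $D$ that does not vanish identically on $Y$. The irreducible components of $Y\cap\{P=0\}$, if any, have dimension $\dim Y-1$. Their degrees sum to at most $D\deg Y$.

**(F4) Decomposition** [5, Chapter 2]. Each connected component of a semialgebraic set is path-connected. It is a finite union of pieces, each of which is a point or is homeomorphic to some $\mathbb R^k$.

## 4. GENERAL RESULTS

In this section $\mathscr C$ is a semialgebraic class with $p$ parameters, complexity $\tau$, and VC-dimension at most $d$, where $d\ge1$. All implied constants are absolute.

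**THEOREM 1.** *If every concept in $\mathscr C$ is a closed subset of $\mathbb R^n$, then $\mathscr C$ is teachable by preference with $2p+O(d\log\tau)$ examples.*

**THEOREM 2.** *If $\mathscr C$ is finite or countably infinite, then $\mathscr C$ is teachable by preference with $O(d\log\tau)$ examples.*

Both proofs end with the following lemma, which is a consequence of [21, Theorem 58].

**LEMMA 3.** *Let $H$ be a nonempty finite class of VC-dimension at most $d$. There is a sample $S$ of size $O(d\log(2+\log|H|))$ with $|H[S]|=1$.*

To keep the paper self-contained, we give a proof of this lemma in Section 4.4, after the main arguments.

### 4.1. *Walls and Regions*

A *wall* is the zero set in $\mathbb R^n$ of a nonnegative real polynomial of degree at most $2D$. It may have any dimension, and it may be empty. Let $\mathscr Z$ be a finite collection of walls. Two instances are *alike* for $\mathscr Z$ if they lie in exactly the same members of $\mathscr Z$. The *regions* of $\mathscr Z$ are the connected components of the classes of this equivalence relation. Set
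$$K_0=s(sD)^p.$$

**LEMMA 4.** *Let $\mathscr Z$ have at most $8^pK_0$ walls, and let $H\subseteq\mathscr C$ consist of concepts that are constant on every region of $\mathscr Z$. Then $|H|\le2^{O(\tau^4)}$.*

*Proof.* By (F2), the number of regions is at most $R=(20\cdot8^pK_0D)^n$, and $\log R=O(\tau^3)$. Choose one instance in each region. A member $f_\theta$ of $H$ is determined by its values on these instances. Those values are determined by the signs of at most $sR$ polynomials in $\theta$, each of degree at most $D$. By (F2) again, $|H|\le(10sRD)^p$. ∎

The walls we need come from sets of candidate parameters. Let $\mathscr Y$ be a finite set of irreducible varieties in $\mathbb C^p$. For $Y\in\mathscr Y$ and $1\le i\le s$, put
$$Z_{Y,i}=\{x\in\mathbb R^n: P_i(\eta,x)=0\text{ for all }\eta\in Y\}.$$
This is a wall. To see it, choose a basis $Q_1,\dots,Q_a$ for the span of the polynomials $P_i(\eta,\cdot)$, $\eta\in Y$, and take the zero set of $\sum_j|Q_j(x)|^2$. Let $\mathscr Z(\mathscr Y)$ be the collection of all these walls.

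For $x\in\mathbb R^n$, the *refinement* $\mathscr Y_x$ consists of the irreducible components of the sets
$$Y\cap\{\eta:P_i(\eta,x)=0\},\qquad\text{over all }(Y,i)\text{ with }x\notin Z_{Y,i}.$$
Fact (F3) applies to each of these intersections. Thus if $\mathscr Y$ is obtained from $\{\mathbb C^p\}$ by $t$ refinements, its members have dimension $p-t$ and total degree at most $(sD)^t$. In particular,
$$|\mathscr Z(\mathscr Y)|\le K_0\ \text{ if }t\le p,\qquad\text{and}\qquad\mathscr Y=\varnothing\ \text{ if }t=p+1.\tag{1}$$

Call $y$ *$\theta$-close* to $x$ if every $P_i(\theta,\cdot)$ that is nonzero at $x$ has the same sign at $y$. For fixed $\theta$ and $x$, this holds for all $y$ in a neighborhood of $x$.

**LEMMA 5.** *Let $\theta\in\mathbb R^p$ lie in a member of $\mathscr Y$. Suppose that $x$ and $y$ are alike for $\mathscr Z(\mathscr Y)$, that $y$ is $\theta$-close to $x$, and that $f_\theta(x)\ne f_\theta(y)$. Then $\theta$ lies in a member of $\mathscr Y_x$.*

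*Proof.* Some $P_i(\theta,\cdot)$ has different signs at $x$ and $y$. Closeness forces $P_i(\theta,x)=0$, and so $P_i(\theta,y)\ne0$. Let $\theta\in Y\in\mathscr Y$. Then $y\notin Z_{Y,i}$. Since $x$ and $y$ are alike, $x\notin Z_{Y,i}$ as well. Hence $Y\cap\{\eta:P_i(\eta,x)=0\}$ is one of the sets used to form $\mathscr Y_x$, and it contains $\theta$. ∎

### 4.2. *Closed Classes*

No negative example is close enough to a boundary point to serve for all real parameters at once. We therefore choose boundary points by a minimization, and let the preference order certify that the minimum has been shown.

*Proof of Theorem 1.* We first associate a question with each finite set $\mathscr Y$ of irreducible varieties.

Decompose each region of $\mathscr Z(\mathscr Y)$ into pieces as in (F4), and mark one point in each piece. Form a finite list of continuous maps as follows.

- For each piece that is not a point, include a homeomorphism from some $\mathbb R^k$ onto it.
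- For each two marked points in the same region, include a path joining them inside that region. Extend it to a map on $\mathbb R$ that is constant beyond each end.

Each map in the list has its image inside one region. A concept that is nonconstant on some region is nonconstant on the image of some map.

A *probe* is a pair $(h,q)$, where $h:\mathbb R^k\to\mathbb R^n$ is in the list and $q\in\mathbb Q^k$. Fix an enumeration $(h_1,q_1),(h_2,q_2),\dots$ of the probes. A probe $(h,q)$ is *active* for $f$ if $h(q)\notin f$ and $h^{-1}(f)\ne\varnothing$. Since $f$ is closed, the complement of $h^{-1}(f)$ is open, and so it contains a rational point if it is nonempty. Consequently,
$$\text{if no probe is active for }f,\text{ then }f\text{ is constant on every region of }\mathscr Z(\mathscr Y).\tag{2}$$

If no probe is active, the *answer* of $f$ to $\mathscr Y$ is $\infty$. Otherwise, let $j$ be the least index of an active probe. Order the domain of $h_j$ by distance from $q_j$, breaking ties lexicographically. The nonempty closed set $h_j^{-1}(f)$ has a least point $z$ in this order, because its points nearest to $q_j$ form a nonempty compact set. The answer is then $(j,z)$. We order answers first by $j$ and then by $z$, with $\infty$ largest.

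The *certificate* of the answer $(j,z)$ consists of the negative example $h_j(q_j)$ and the positive example $h_j(z)$. The certificate of $\infty$ is empty. If $g\in\mathscr C$ is consistent with the certificate of $(j,z)$, then probe $j$ is active for $g$ and $z\in h_j^{-1}(g)$. Thus in all cases,
$$\text{if }g\text{ is consistent with the certificate of }f\text{'s answer, then }g\text{'s answer is at most }f\text{'s.}\tag{3}$$

We now define the *transcript* of $f$. Start with $\mathscr Y=\{\mathbb C^p\}$ and record the answer of $f$. If it is $\infty$, stop. If it is $(j,z)$, replace $\mathscr Y$ by $\mathscr Y_x$, where $x=h_j(z)$, and repeat.

Write $f=f_\theta$. We claim that $\theta$ always lies in a member of the current $\mathscr Y$. This is true at the start. Suppose the answer is $(j,z)$. Then $z\ne q_j$, and every point of the half-open segment $[q_j,z)$ is nearer to $q_j$ than $z$ is. Hence $h_j$ maps this segment to negative instances. These instances lie in the same region as the positive instance $x=h_j(z)$, and they approach $x$. One of them is therefore $\theta$-close to $x$, and Lemma 5 proves the claim.

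By (1), a transcript has at most $p$ answers before its final $\infty$. By (1), (2), and Lemma 4, the concepts that share a given transcript form a class of size at most $2^{O(\tau^4)}$. By Lemma 3 and (R), each such class is teachable by preference with $O(d\log\tau)$ examples. Fix an order and a teacher for each.

Order $\mathscr C$ as follows. Two different transcripts have a first position at which they differ, and at that position they answer the same question. Prefer the concept with the larger answer there. Among concepts with the same transcript, use the order just fixed. This is a lexicographic order, so it is linear.

Let $T(f)$ consist of the certificates of all answers in the transcript of $f$, together with the teaching set of $f$ within its finite class. Then $|T(f)|\le2p+O(d\log\tau)$. Let $g\ne f$ be consistent with $T(f)$. If their transcripts differ, then by (3) the first differing answer is smaller for $g$, so $f$ is preferred. If their transcripts agree, then $f$ is preferred by the choice of the last part of $T(f)$. ∎

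### 4.3. *Countable Classes*

Here we remove both the closedness assumption and the term $2p$. Most of the work concerns a nonempty finite subclass $H\subseteq\mathscr C$. Fix a parameter vector $\theta_g$ for each $g\in H$.

An *edge* is a pair $e=(x,y)$ such that $y$ is $\theta_g$-close to $x$ for every $g\in H$. For $V\subseteq H$, put
$$V_e=\{g\in V:g(x)\ne g(y)\}.$$
We define by induction on $r\ge-1$ when $V$ is *$(r,K)$-thin*.

- $V$ is $(-1,K)$-thin if it is empty.
- For $r\ge0$, $V$ is $(r,K)$-thin if there is a collection $\mathscr Z$ of at most $K$ walls such that $V_e$ is $(r-1,K)$-thin for every edge $e$ whose ends are alike for $\mathscr Z$. We call $\mathscr Z$ a *witness*.

By induction on $r$, thinness is preserved when we pass to a subset or increase $r$ or $K$. Also, a union of $N$ sets that are each $(r,K)$-thin is $(r,NK)$-thin: take the union of their witnesses and apply the inductive hypothesis. Thus unions cost walls but do not increase $r$. The next lemma exploits this.

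**LEMMA 6.** *Let $V\subseteq H$ be nonempty and $(r,K)$-thin, with $r\ge1$. There is a sample $S$ of size $O(d)$ such that $V[S]$ is nonempty and $(\lfloor2r/3\rfloor,2^rK)$-thin.*

*Proof.* Let $m=\lceil2r/3\rceil$, so that $1\le m\le r$. Write $[t]=\{1,\dots,t\}$. For a sequence of edges $e_1,\dots,e_t$ with $t\le m$, and for $I\subseteq[t]$, put
$$V_I=\{g\in V:g\in V_{e_i}\text{ for all }i\in I\}.$$
Call the sequence *good* if $V_I$ is $(r-|I|,K)$-thin for every $I\subseteq[t]$. The empty sequence is good.

Given a good sequence of length $t<m$, take the union of witnesses for all the sets $V_I$. This collection has at most $2^mK$ walls. Appending any edge whose ends are alike for this collection gives another good sequence.

*Case 1. For every good sequence of length $m$, the set $V_{[m]}$ is empty.* We claim that for every good sequence of length $t$, the set $V_{[t]}$ is $(m-1-t,2^mK)$-thin. This holds for $t=m$ by assumption. It follows for smaller $t$ by downward induction, with the collection just formed as witness. At $t=0$ we find that $V$ is $(m-1,2^mK)$-thin. Since $m-1\le\lfloor2r/3\rfloor$, we may take $S=\varnothing$.

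*Case 2. For some good sequence of length $m$, there is a concept $f\in V_{[m]}$.* Apply (F1), with $\varepsilon=1/4$, to $f$ and the list of the $2m$ ends of the edges. We obtain a sample $S$ of size $O(d)$ with $f\in V[S]$. Each $g\in V[S]$ disagrees with $f$ on fewer than $m/2$ ends. So it agrees with $f$ at both ends of more than $m/2$ edges, and hence belongs to some $V_I$ with $|I|>m/2\ge r/3$. Each such $V_I$ is $(\lfloor2r/3\rfloor,K)$-thin, and there are at most $2^m$ of them. Their union contains $V[S]$. ∎

*Proof of Theorem 2.* We first show that the finite class $H$ has a sample of size $O(d\log\tau)$ consistent with exactly one member.

Suppose $\mathscr Y$ is obtained from $\{\mathbb C^p\}$ by $t\le p+1$ refinements. We claim that the set of $g\in H$ for which $\theta_g$ lies in a member of $\mathscr Y$ is $(p-t,K_0)$-thin. For $t=p+1$ this set is empty by (1). For smaller $t$ the claim follows by downward induction from (1) and Lemma 5, with witness $\mathscr Z(\mathscr Y)$. In particular, $H$ is $(p,K_0)$-thin.

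Apply Lemma 6 repeatedly until $r=0$. There are $O(\log(p+1))$ applications, and the values of $r$ used in them sum to at most $3p$. We obtain a sample $S$ of size $O(d\log\tau)$ for which $V=H[S]$ is nonempty and $(0,8^pK_0)$-thin. Let $\mathscr Z$ be a witness.

Every $g\in V$ is constant on each region of $\mathscr Z$. Otherwise $g$ is not locally constant on some region, since regions are connected. That region then contains a point $x$ and points $y$ arbitrarily near $x$ with $g(y)\ne g(x)$. As $H$ is finite, one such pair $e=(x,y)$ is an edge. Its ends are alike for $\mathscr Z$, so $V_e$ must be empty, but $g\in V_e$.

Lemma 4 now gives $|V|\le2^{O(\tau^4)}$. By Lemma 3, another $O(d\log\tau)$ examples leave exactly one concept. Since $H$ was arbitrary, (R) shows that every finite subclass of $\mathscr C$ is teachable by preference with $O(d\log\tau)$ examples.

It remains to pass to $\mathscr C=\{f_1,f_2,\dots\}$. Partition $\mathbb R^n$ by the values of $f_1,\dots,f_j$, and let $F_j$ be the set of members of $\mathscr C$ that are constant on every part. Thus $F_0$ contains only constant concepts; put $F_{-1}=\varnothing$. The sets $F_j$ are finite and increasing, and their union is $\mathscr C$.

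If $f\in F_j\setminus F_{j-1}$ with $j\ge1$, then $f$ gives different labels to two instances in one part of the $(j-1)$st partition. These two examples eliminate all of $F_{j-1}$. Prefer concepts that first appear at a smaller index $j$. Within each finite class $F_j\setminus F_{j-1}$, use the order and teacher obtained above, adding the two examples when $j\ge1$. This teaches $\mathscr C$ by preference. ∎

### 4.4. *Finite Classes*

We now supply the postponed proof. The potential used in it is of the kind used in agnostic on-line learning [4].

*Proof of Lemma 3.* The Littlestone dimension $\operatorname{Ldim}(V)$ of a nonempty class $V$ is the largest depth of a complete binary tree, with instances at its internal nodes, in which every root-to-leaf sequence of labeled instances is consistent with a member of $V$ [15]. It is monotone in $V$, and it is zero exactly when $|V|=1$. For any instance $x$, at most one of the two classes $V[(x,0)]$ and $V[(x,1)]$ is nonempty with the same dimension as $V$.

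Put $w(V)=4^{\operatorname{Ldim}(V)}$ and $w(\varnothing)=0$. Then
$$w(V[(x,0)])+w(V[(x,1)])\le\tfrac54\,w(V).\tag{4}$$
Let $\mu(H)$ be the minimum of $\sum_jw(V_j)$ over all ways of writing $H=\bigcup_jV_j$. This is a positive integer, it is at most $|H|$, and it equals 1 only when $|H|=1$.

Suppose $|H|\ge2$, and let $m=\operatorname{Ldim}(H)\ge1$. Then $\mu(H)\le4^m$. Fix sets $V_j$ attaining $\mu(H)$, and walk down a tree of depth $m$ for $H$. After the labeled instances $(x_1,y_1),\dots,(x_t,y_t)$, put
$$\Psi_t=\sum_j\ \sum_{b\in\{0,1\}^t}5^{-\Delta(b,y)}\,w\big(V_j[(x_1,b_1),\dots,(x_t,b_t)]\big),$$
where $\Delta$ is Hamming distance. We have $\Psi_0=\mu(H)$. By (4), the average of $\Psi_{t+1}$ over the two choices of $y_{t+1}$ is at most
$$\frac{1+1/5}{2}\cdot\frac54\,\Psi_t=\frac34\,\Psi_t.$$
So some path has $\Psi_m\le(3/4)^m\mu(H)$. Let $f\in H$ be consistent with it.

Apply (F1), with $\varepsilon=1/10$, to $f$ and $x_1,\dots,x_m$. This gives a sample $S$ of size $O(d)$ with $f\in H[S]$. The class $H[S]$ is covered by those classes in the sum $\Psi_m$ that have $\Delta(b,y)<m/10$. Since $w$ is monotone,
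$$\mu(H[S])\le5^{m/10}\Psi_m\le0.9^m\mu(H)\le\mu(H)^{0.93}.$$
The last inequality uses $\mu(H)\le4^m$ and $0.9<4^{-0.07}$. After $O(\log(2+\log|H|))$ repetitions we have $\mu<2$, and exactly one concept remains. ∎

## 5. TEACHING NEURAL NETWORKS

An *architecture* is a directed acyclic graph with $n$ input nodes, each having an outgoing edge, and one output node. Every node other than an input forms a weighted sum of its predecessors and adds a bias. Hidden nodes then apply an activation function $\sigma$. We write $W$ for the number of weights and biases, and $\ell$ for the *depth*, the length of a longest path. The architecture is known to the learner.

A choice of weights $\theta$ gives an output function $N_\theta$ and the concept $\{x:N_\theta(x)\ge0\}$. The ReLU activation is $u_+=\max(u,0)$. The threshold activation is 1 for $u\ge0$ and 0 otherwise.

### 5.1. *Upper Bounds*

**COROLLARY 7.** *Fix a piecewise polynomial activation $\sigma$ with finitely many pieces. Consider an architecture with $W$ weights whose concepts have VC-dimension at most $d$, where $d\ge1$. Implied constants may depend on $\sigma$.*

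(a) *If $\sigma$ is continuous, the networks with real weights are teachable by preference with $2W+O(d\log W)$ examples. For ReLU networks of depth $\ell$, $O(W\ell\log^2W)$ examples suffice.*

(b) *For any such $\sigma$, the networks with rational weights are teachable by preference with $O(d\log W)$ examples. For threshold networks, $O(W\log^2W)$ examples suffice. For ReLU and threshold networks, the instances can be taken in $\mathbb Q^n$.*

*Proof.* The network is evaluated with $O(W)$ arithmetic operations and comparisons, and $n\le W$. Hence $p=W$ and $\tau=O(W)$. If $\sigma$ is continuous, the concepts are closed. Apply Theorems 1 and 2. The VC-dimension is $O(W\ell\log W)$ for ReLU networks [1] and $O(W\log W)$ for threshold networks [3].

For the last assertion, recall that in the proof of Theorem 2, every concept preferred to $f\in F_j$ also lies in the finite set $F_j$. So an instance $x$ in $T(f)$ may be replaced by any $x'$ such that $g(x')=g(x)$ for all $g\in F_j$. For ReLU or threshold networks with rational weights, these $x'$ form a nonempty finite union of sets defined by rational linear equations and inequalities. Such a set contains a rational point. ∎

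The same bound holds when the goal is the real-valued output function and the examples are input–output pairs.

**COROLLARY 8.** *The functions computed by a ReLU architecture with $W$ real weights and depth $\ell$ are teachable by preference with $O(W\ell\log^2W)$ examples of the form $(x,N_\theta(x))$.*

*Proof.* The set $\{(x,t):N_\theta(x)-t\ge0\}$ determines $N_\theta$. It is a concept of the architecture obtained by joining one new input to the output node. Use the order and teacher of Corollary 7(a) for these sets, and replace each example at $(x,t)$ by $(x,N_\theta(x))$. Any function consistent with the new example gives a set consistent with the old one. ∎

### 5.2. *A Lower Bound*

A large VC-dimension does not by itself make a class hard to teach, since instances outside a shattered set may help the teacher. We therefore adapt the bit-extraction construction of [1] so that all other instances are negative. We extract bits with the tent map, as in [17], and finish with the edge-counting argument of [13].

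**THEOREM 9.** *There is a constant $c$ such that, for $\ell\ge c$ and $W\ge4\ell$, some ReLU architecture with three inputs, at most $W$ weights, and depth at most $\ell$ has the following property. Every valid pair uses $\Omega(W\ell\log(W/\ell))$ examples on some target, even if the weights are restricted to be rational.*

*Proof.* Let $k,m,r$ be positive integers, and let $G=[k]\times[m]\times[r]\subseteq\mathbb R^3$. We build one architecture for which every $A\subseteq G$ is a concept.

Let $\Lambda(u)=(1-|2u-1|)_+$, and let $\Lambda^t$ be its $t$th iterate. The map $\Lambda$ takes each of $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$. By choosing preimages successively, we find for each $i\in[k]$ a rational $a_i\in(0,1)$ such that, for all $j\in[m]$ and $t\in[r]$,
$$\Lambda^{r(j-1)+t-1}(a_i)\ge\tfrac12\iff(i,j,t)\in A.$$
Let $a:\mathbb R\to[0,1]$ interpolate linearly between the values $a(i)=a_i$ and be constant beyond each end of $[1,k]$. Define
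$$u_1=a(x_1),\qquad u_{j+1}=\Lambda^r(u_j)\quad(1\le j<m),$$
$$v=\sum_{j=1}^m\big(u_j-|x_2-j|\big)_+,\qquad v'=\sum_{t=1}^r\big(\Lambda^{t-1}(v)-|x_3-t|\big)_+,$$
$$N(x)=-\operatorname{dist}(x_1,[k])-\operatorname{dist}(x_2,[m])-\operatorname{dist}(x_3,[r])-\big(\tfrac12-v'\big)_+.$$
Outside $G$ we have $N(x)<0$. At $(i,j,t)\in G$, all the iterates lie in $[0,1]$, so $v=u_j$ and $v'=\Lambda^{r(j-1)+t-1}(a_i)$. Hence $\{x:N(x)\ge0\}=A$.

A nonnegative continuous piecewise linear function of one variable with $b$ pieces can be computed, and stored in a single node, using two layers of ReLUs and $O(b)$ weights. The function $\Lambda^t$ has $O(2^t)$ pieces. So for some absolute constant $c$, the network has at most $c(k+m2^r)$ weights and depth at most $cm$. Its weights are rational, and its architecture does not depend on $A$. Take
$$k=\lfloor W/(2c)\rfloor,\qquad m=\lfloor\ell/c\rfloor,\qquad r=\lfloor\log(W/(2\ell))\rfloor.$$
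These choices meet the bounds on size and depth, and $M=|G|=\Omega(W\ell\log(W/\ell))$.

Now consider any valid pair. If $A,B\subseteq G$ differ only at $x$, then $x$ occurs in $T(A)$ or in $T(B)$. Otherwise $T(A)\cup T(B)$ is labeled correctly for both concepts, and the learner would have to return both. There are $M2^{M-1}$ such pairs $\{A,B\}$, and each occurrence of an instance in a teaching set serves at most one of them. So one of the $2^M$ teaching sets has at least $M/2$ examples. ∎

## 6. LIMITS OF THE GENERAL BOUNDS

The factor $\log\tau$ in Theorems 1 and 2 cannot be replaced by a constant. Number the concepts and instances of any finite class by positive integers. The polynomials $\theta-i$ and $x-j$ then describe it as a semialgebraic class of finite, hence closed, subsets of $\mathbb R$, with $p=1$. The added instances are negative for every concept, so they distinguish no pair of concepts. The quadratic lower bounds for no-clash teaching [20, 21] therefore apply to these classes.

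Nor can the hypotheses of the two theorems both be dropped. The following is the usual uncountability argument for the split interval.

**THEOREM 10.** *A class over $\mathbb R$ that contains $(-\infty,a]$ and $(-\infty,a)$ for every real $a$ has no valid pair. This applies to networks with one input, one hidden threshold unit, and real weights.*

*Proof.* Suppose there is a valid pair. For each $a$, the teaching sets of $(-\infty,a]$ and $(-\infty,a)$ are finite. So there is a $\delta_a>0$ such that neither contains an instance $x$ with $0<|x-a|<\delta_a$. For some positive integer $k$, uncountably many $a$ have $\delta_a>1/k$. Choose two of these, $a<b$, with $b-a<1/k$.

The concepts $(-\infty,a]$ and $(-\infty,b)$ differ only on $(a,b)$, and neither teaching set has an instance there. The union of the two teaching sets is thus labeled correctly for both concepts, which contradicts validity.

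Finally, a hidden threshold unit can test $x\le a$ or $x\ge a$, and the output node can copy or negate the result. ∎

## 7. CONCLUDING REMARKS

Several questions remain. Theorem 2 has no additive term in $p$, and we do not know whether that term is needed in Theorem 1. It is harmless for our bounds in terms of size and depth, but it matters for classes with many more parameters than their VC-dimension. For ReLU networks, the gap between Corollary 7 and Theorem 9 is also open.

Our count of the remaining concepts rests on Bézout's inequality, so it does not cover activations such as the logistic function. Extending the method would require a singly exponential bound for the analytic sets that replace our varieties.

Finally, we have counted examples only. Our preference orders are defined by algebraic constructions of exponential size, and we make no claim that a learner can evaluate them quickly. It would be interesting to know for which architectures a comparable number of examples suffices for a polynomial-time learner.

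## REFERENCES

1. P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learning Res.* **20**, No. 63 (2019), 1–17.
2. S. Basu, R. Pollack, and M.-F. Roy, On the Betti numbers of sign conditions, *Proc. Amer. Math. Soc.* **133** (2005), 965–974.
3. E. B. Baum and D. Haussler, What size net gives valid generalization?, *Neural Comput.* **1** (1989), 151–160.
4. S. Ben-David, D. Pál, and S. Shalev-Shwartz, Agnostic online learning, *in* "Conference on Learning Theory, 2009."
5. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
6. Z. Gao, C. Ries, H. U. Simon, and S. Zilles, Preference-based teaching, *J. Mach. Learning Res.* **18** (2017); arXiv:1702.02047.
7. P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learning* **18** (1995), 131–148.
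8. S. A. Goldman and M. J. Kearns, On the complexity of teaching, *J. Comput. System Sci.* **50** (1995), 20–31.
9. S. A. Goldman and H. D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996), 255–267.
10. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
11. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24** (1983), 239–277.
12. L. Hu, R. Wu, T. Li, and L. Wang, Quadratic upper bound for recursive teaching dimension of finite VC classes, *in* "Conference on Learning Theory, 2017"; arXiv:1702.05677.
13. D. Kirkpatrick, H. U. Simon, and S. Zilles, Optimal collusion-free teaching, *in* "Algorithmic Learning Theory, 2019"; arXiv:1903.04012.
14. A. Kumar, H. Zhang, A. Singla, and Y. Chen, The teaching dimension of kernel perceptron, *in* "Artificial Intelligence and Statistics, 2021"; arXiv:2010.14043.
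15. N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Mach. Learning* **2** (1988), 285–318.
16. H. U. Simon and S. Zilles, Open problem: Recursive teaching dimension versus VC dimension, *in* "Conference on Learning Theory, 2015," pp. 1770–1772.
17. M. Telgarsky, Benefits of depth in neural networks, *in* "Conference on Learning Theory, 2016."
18. S. Zilles, S. Lange, R. Holte, and M. Zinkevich, Models of cooperative teaching and learning, *J. Mach. Learning Res.* **12** (2011), 349–384.
19. "Quadratic Lower Bound for Recursive Teaching Dimension of Finite VC Classes," preprint, arXiv:2612.20212, 2026.
20. "Quadratic Lower Bounds for Recursive Teaching, No-Clash Teaching and Stable Sample Compression," preprint, arXiv:2612.21318, 2026.
21. "Refuting the RTD, NCTD, and Stable Sample Compression Conjectures," preprint, arXiv:2612.23478, 2026.
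22. "Stable Sample Compression and Recursive Teaching at Finite Littlestone Dimension," preprint, arXiv:2612.25536, 2026.
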